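# Estimating Weighted Sums in Winnow without Rapid Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Scott compared six Markov chain samplers for the exponentially long weighted sums that Winnow needs in order to learn DNF. The accuracy guarantees for these samplers assume that every chain comes close to its stationary distribution. We give an estimator whose guarantee assumes nothing about mixing. Group the terms into $m$ levels of equal weight. Call a set of terms $\varphi$-isolated if its probability under a uniform draw, plus the size of its boundary relative to the levels it touches, is at most $\varphi$. Our estimator takes time polynomial in the number of attributes, $m$, $1/\varphi$ and $1/\epsilon$. With high probability its output is at most $1+\epsilon$ times the true sum, and at least $1-\epsilon$ times the weight outside some $\varphi$-isolated set. The theorem extends to any finite state space with symmetric proposals. The estimator is accurate in polynomial time whenever one of the six samplers mixes rapidly, and on some Winnow weights for which all six mix exponentially slowly. Among local estimators that rarely overestimate, its dependence on $\varphi$ is optimal up to logarithmic factors.

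**Keywords:** Winnow, DNF, approximate counting, Markov chain Monte Carlo, slow mixing

## 1. Introduction

Chawla et al. (2004) proposed running Winnow over all possible terms and estimating its weighted sums with a ladder of Markov chains. Tao and Scott (2004) reduced the number of chains that must be simulated. They also compared the Metropolis, Gibbs and Metropolized Gibbs samplers, each with and without parallel tempering. The accuracy theorems in both papers require nearly stationary samples from every chain. They do not say what can be computed when the chains mix slowly.

We answer this question with a new estimator and a guarantee that holds for every input. We define the *capacity* of a set of terms, a combinatorial quantity that involves no learning rate and no mixing time. Let $W$ be the weighted sum, and let $W_\varphi$ be the least weight that can remain after a set of capacity at most $\varphi$ is removed. Our main result (Theorem 5) is that with high probability the estimate satisfies

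$$(1-\epsilon)\,W_\varphi\;\le\;\hat W\;\le\;(1+\epsilon)\,W .$$

The running time is polynomial in the number of attributes, the number of distinct weights, $1/\varphi$ and $1/\epsilon$. A set of small capacity is a bottleneck for every learning rate, and for every other way of reweighting terms according to their weights. Only weight inside such a set can be missed. Traps of negligible weight do no harm, and neither do bottlenecks that occur only at some learning rates.

The theorem applies to weighted sums over any finite set with a symmetric proposal rule. To our knowledge it is the first guarantee of this kind. The earlier general guarantees that we know assume an isoperimetric inequality, or a cheap way of transporting probability along a prescribed sequence of temperatures.

We then show that our estimator is at most polynomially slower than the mixing time of the best of the six samplers, and can be exponentially faster. In an oracle model, we show that $W_\varphi$ is essentially the most that can be certified if small perturbations of the moves must be tolerated. We also show that the factor $\varphi^{-2}$ in our running time is needed, up to logarithms. Finally, Winnow keeps a polynomial mistake bound with our estimates if $W_\varphi$ is an inverse-polynomial fraction of $W$ at every false negative. This condition can fail, so we do not obtain an efficient learner for all DNF formulas.

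Section 2 reviews earlier work, and Section 3 presents the estimator and its analysis. Section 4 compares it with the six samplers. Section 5 contains the lower bounds, Section 6 the mistake bound, and Section 7 our conclusions.

## 2. Related Work

### 2.1. WINNOW OVER ALL TERMS

An example gives each of $n$ attributes the value 1 or 2, or leaves it unspecified. For each attribute, a term requires the value 1, requires the value 2, or imposes no constraint. There are $N=3^n$ terms. An example with $d$ specified attributes satisfies $2^d$ of them. These form a cube $\Omega_t$, in which neighbors differ by one constraint.

At trial $t$, Winnow (Littlestone, 1988) gives term $P$ the weight $\alpha^{\varpi_t(P)}$. Here $\alpha>1$ is the learning rate, and $\varpi_t(P)$ is the number of promotions of $P$ minus the number of demotions. Winnow predicts 1 when

$$W_t=\sum_{P\in\Omega_t}\alpha^{\varpi_t(P)}$$

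is at least a threshold $\theta$. It promotes all terms in $\Omega_t$ after a false negative and demotes them after a false positive. After $m_t$ mistakes, the values of $\varpi_t$ lie in an interval of length $m_t$, and each can be computed from the stored mistakes. Khardon et al. (2005) proved that exact simulation of Winnow over all monotone terms is #P-hard.

### 2.2. MONTE CARLO ESTIMATES OF WEIGHTED SUMS

The usual estimate is a telescoping product over a ladder of temperatures. Štefankovič et al. (2009) and H. Guo et al. (2026) studied how many samples it needs when samples are available at every temperature. Woodard et al. (2009) gave conditions under which tempering supplies such samples quickly.

Several authors have weakened the assumption of rapid mixing. Lovász and Simonovits (1993) showed that small sets can be ignored after a warm start. Huang et al. (2025) analyzed annealing under a weak Poincaré inequality at each temperature. W. Guo et al. (2025) bounded the cost of annealed importance sampling by the transport action of the annealing path, and He et al. (2026) developed a discrete transport framework for annealing. These results are the closest to ours, and we return to them in Section 4. Liu et al. (2024) used the local stationarity of slowly mixing chains for optimization and inference.

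The ingredients of our estimator have earlier sources.

- Giving all levels equal probability is the multicanonical method of Berg and Neuhaus (1992). Learning the level sizes by multiplicative updates is due to Wang and Landau (2001). Fort et al. (2015) proved asymptotic convergence of a version of that algorithm.
- Prellberg and Krawczyk (2004) used running estimates over repeated tours of a tree. Brockwell and Kadane (2005) adapted a chain at its returns to an artificial state.
- Nonnegative unbiased estimators give probabilistic lower bounds without any mixing (Neal, 2001; Grosse et al., 2015). What is new here is a description of the weight that may be missed.
- Extracting a cut from a walk that is stopped at a fixed rate follows the idea of local graph partitioning (Andersen et al., 2006).

## 3. Estimating Weighted Sums without Mixing

### 3.1. LEVELS AND ISOLATED SETS

An *instance* consists of the following:

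- a finite set $\Omega$ and a symmetric stochastic matrix $Q$ on it;
- a map $c:\Omega\to\{1,\dots,m\}$, whose classes $\Omega_k$ are called *levels* and may be empty;
- a start distribution $\sigma$ and a weight function $w\ge0$, both constant on each level.

We can sample from $\sigma$ and from $Q(x,\cdot)$, and we can evaluate $c$, $\sigma$ and $w$. The sizes $Z_k=|\Omega_k|$ are unknown. We write $Z(x)=Z_{c(x)}$ and $w(S)=\sum_{x\in S}w(x)$. The goal is to estimate $W=w(\Omega)$.

In the *Winnow instance* of trial $t$, the set $\Omega$ is the cube $\Omega_t$, the matrix $Q$ flips a uniformly chosen coordinate, and $\sigma$ is uniform. The levels are the values of $\varpi_t$, so we can take $m=m_t+1$.

Every distribution $\nu$ that is constant on levels satisfies

$$\nu(x)\le 1/Z(x). \tag{1}$$

This suggests defining the *capacity* of $S\subseteq\Omega$ as

$$\operatorname{cap}(S)=\sigma(S)+\sum_{x\in S,\;y\notin S}\frac{Q(x,y)}{\max\{Z(x),Z(y)\}} .$$

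We call $S$ *$\varphi$-isolated* if $\operatorname{cap}(S)\le\varphi$, and we put

$$W_\varphi=\min\{\,w(\Omega\setminus S):\ \operatorname{cap}(S)\le\varphi\,\}.$$

By (1), the stationary flow out of $S$ is at most $\operatorname{cap}(S)$ for the Metropolis chain of every distribution that is constant on levels. Capacities can be bounded from below with random paths.

**LEMMA 1.** *Suppose a random finite path starts at each $x$ with probability at most $C\sigma(x)$. Suppose it steps between each pair of distinct states $x,y$ with probability at most $C\,Q(x,y)/\max\{Z(x),Z(y)\}$. Then it ends in $S$ with probability at most $C\operatorname{cap}(S)$.*

*Proof.* A path that ends in $S$ either starts in $S$ or steps across its boundary. Apply the union bound. ∎

The path is used only in the analysis, and need not be efficiently samplable.

### 3.2. OUR ESTIMATOR

Table I gives the estimator. It makes $M$ short excursions and keeps one number $z_k$ for each level. States in a level with large $z_k$ receive little sampling weight, which pushes later excursions toward other levels.

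**Table I.** The excursion estimator, with parameters $\kappa\in(0,1]$ and $M$.

> 1. Set $z_k\leftarrow1$ for every level $k$.
> 2. Repeat $M$ times:
>    1. Put $\mu(x)=1/z_{c(x)}$, and set all counters $Y_k$ to 0.
>    2. Draw $x$ from $\sigma$. Begin an excursion at $x$ with probability $\min\{1,\mu(x)/\sigma(x)\}$. Otherwise the excursion is empty.
>    3. Until the excursion ends, add 1 to $Y_{c(x)}$ and then take one of three actions, chosen uniformly:
>       - (a) end with probability $\kappa$;
>       - (b) end with probability $\min\{1,\sigma(x)/\mu(x)\}$;
>       - (c) draw $y$ from $Q(x,\cdot)$ and set $x\leftarrow y$ with probability $\min\{1,\mu(y)/\mu(x)\}$.
>    4. Set $z_k\leftarrow z_k\,\bigl(1+Y_k/(3M)\bigr)$ for every $k$.
> 3. Return $\hat Z_k=z_k-1$ and $\hat W=\sum_k w_k\hat Z_k$, where $w_k$ is the weight of a state in level $k$.

We call each pass through line 2.3 a *visit* to the current state.

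### 3.3. WHAT DOES ONE EXCURSION MEASURE?

In this subsection $\mu$ is fixed. Put $b(x)=\min\{\sigma(x),\mu(x)\}$ and $q(x,y)=Q(x,y)\min\{\mu(x),\mu(y)\}$. Let $f(x)\in[0,1]$ be the probability that an excursion now at $x$ eventually ends by action (b). Sums over $\{x,y\}$ range over unordered pairs of distinct states.

**LEMMA 2.** *The expected number of visits to $x$ is $3\mu(x)f(x)$. Moreover,*

$$\sum_x b(x)\bigl(1-f(x)\bigr)^2+\sum_{\{x,y\}}q(x,y)\bigl(f(x)-f(y)\bigr)^2\;\le\;\kappa\sum_x\mu(x)f(x). \tag{2}$$

*Proof.* Let $\Gamma$ be the substochastic transition matrix of line 2.3. For $y\ne x$ we have $\Gamma(x,y)=q(x,y)/(3\mu(x))$, and row $x$ sums to $1-\kappa/3-b(x)/(3\mu(x))$. Thus $G=\sum_{s\ge0}\Gamma^s$ converges and satisfies $\mu(x)G(x,y)=\mu(y)G(y,x)$. By definition,

$$f(x)=\sum_y G(x,y)\frac{b(y)}{3\mu(y)} .$$

The excursion begins at $y$ with probability $b(y)$. So the expected number of visits to $x$ is $\sum_y b(y)G(y,x)=3\mu(x)f(x)$.

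Multiplying the identity $(I-\Gamma)f=b/(3\mu)$ by $3\mu$ gives

$$\kappa\mu(x)f(x)+\sum_y q(x,y)\bigl(f(x)-f(y)\bigr)=b(x)\bigl(1-f(x)\bigr).$$

Multiply by $1-f(x)$ and sum over $x$. Since $q$ is symmetric, the left side of (2) equals $\kappa\sum_x\mu(x)f(x)(1-f(x))$. ∎

The first part of the lemma says that, after rescaling, an excursion counts each state at most once in expectation. The second says that the fraction $f$ with which states are counted varies little across edges, provided the expected length of the excursion is much less than $1/\kappa$.

**LEMMA 3.** *Let $Y$ be the number of visits that an excursion makes to a fixed set of states. If $0<\gamma\le1$ and $|u|\le\gamma\kappa/6$, then*

$$\mathbb E\,e^{uY}\le\exp\bigl((u+\gamma|u|)\,\mathbb EY\bigr).$$

*Proof.* Put $p=\kappa/3$, and let $\tau$ satisfy $\Pr[\tau\ge i]=(1-p)^i$ for integers $i\ge0$. We use the identity

$$e^{uY}-1=(e^u-1)\sum_{i=1}^{Y}e^{u(Y-i)} .$$

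Every visit is the last one with probability at least $p$. So, given the history up to the $i$th counted visit, $Y-i$ is stochastically at most $\tau$.

For $u>0$ it follows that

$$\mathbb Ee^{uY}-1\le(e^u-1)\,\mathbb Ee^{u\tau}\;\mathbb EY=\frac{p(1-e^{-u})}{p-(1-e^{-u})}\,\mathbb EY\le\frac{u\,\mathbb EY}{1-u/p}\le(1+\gamma)u\,\mathbb EY .$$

For $u=-s<0$ we use $1-e^{-s}\ge se^{-s}$ and $\mathbb E(\tau+1)=1/p$ to get

$$1-\mathbb Ee^{-sY}\ge s\,\mathbb Ee^{-s(\tau+1)}\;\mathbb EY\ge s(1-s/p)\,\mathbb EY\ge(1-\gamma)s\,\mathbb EY .$$

In both cases $1+v\le e^v$ finishes the proof. ∎

### 3.4. THE GUARANTEE

Fix $\epsilon\in(0,1/2]$, $\varphi,\delta\in(0,1)$ and an integer $H\ge\log_2|\Omega|+4$. Set

$$\gamma=\frac\epsilon4,\qquad \kappa=\frac{\gamma^2\varphi^2}{9m^2H},\qquad \Lambda=\ln\frac{4mH}{\delta},\qquad M=\Bigl\lceil\frac{4\Lambda}{\gamma^2\kappa}\Bigr\rceil . \tag{3}$$

Let $z_{k,j}$ be the value of $z_k$ after $j$ excursions, and let $f_j$ be the function $f$ for excursion $j$. Note that $f_j$ is determined by the first $j-1$ excursions. Define

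$$a_{k,j}=\sum_{x\in\Omega_k}f_j(x),\qquad F_{k,j}=\frac1M\sum_{i\le j}a_{k,i}\;\le\;Z_k .$$

By Lemma 2, the counter $Y_k$ of excursion $j$ has conditional mean $3a_{k,j}/z_{k,j-1}$. Hence $z_{k,j}-1-F_{k,j}$ is a martingale with mean zero. In particular,

$$\mathbb E\hat W\le W \tag{4}$$

for every instance and every choice of $\kappa$ and $M$.

**LEMMA 4.** *With the parameters (3), with probability at least $1-\delta/2$, all $k$ and all $j\le M$ satisfy*

$$|z_{k,j}-1-F_{k,j}|\le\gamma\,(F_{k,j}+z_{k,j}). \tag{5}$$

*On this event $z_{k,j}\le3Z_k$ for every nonempty level, and*

$$\frac1M\sum_{j=1}^M\sum_k\frac{a_{k,j}}{z_{k,j-1}}\le2mH. \tag{6}$$

*Proof.* Empty levels satisfy (5) and contribute nothing to (6). Fix a nonempty level and omit the index $k$ from $z$, $a$ and $F$. Since $\gamma\le1/8$, inequality (5) implies

$$\tfrac79(1+F_j)\le z_j\le\tfrac97(1+F_j)\le3Z_k. \tag{7}$$

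For $R\in\{1,2,4,\dots,2^{H-1}\}$ put $\lambda=\gamma\kappa M/(2R)$. Whenever $z_{j-1}\le R$, Lemma 3 applies to excursion $j$ with $u=\pm\lambda z_{j-1}/(3M)$. Therefore each of the two processes

$$\exp\Bigl(\lambda\bigl[\pm(z_j-1-F_j)-\gamma F_j\bigr]\Bigr),$$

stopped when $z_j$ first exceeds $R$, is a nonnegative supermartingale that starts at 1. Such a process ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Take a union bound over levels, values of $R$ and signs. Except with probability $2mHe^{-\Lambda}=\delta/2$,

$$|z_j-1-F_j|\le\gamma F_j+\Lambda/\lambda\le\gamma F_j+\gamma R/2\qquad\text{whenever } z_{j-1}\le R .$$

We now prove (5) by induction on $j$; the case $j=0$ is clear. By (7), $z_{j-1}\le3|\Omega|$. So the least power of two $R\ge z_{j-1}$ is among the values considered. It satisfies $R/2\le z_{j-1}\le z_j$, which gives (5) for $j$.

For (6), let $v_j=a_j/(M(1+F_{j-1}))$. An excursion makes at most $3/\kappa$ visits in expectation, so $a_j/z_{j-1}\le1/\kappa$. With (7) this gives $v_j\le2/(\kappa M)\le1$, and hence $v_j\le\log_2(1+v_j)$. Since $1+v_j=(1+F_j)/(1+F_{j-1})$,

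$$\frac1M\sum_j\frac{a_j}{z_{j-1}}\le2\sum_jv_j\le2\log_2(1+F_M)\le2H .$$

Summing over the levels gives (6). ∎

**THEOREM 5.** *Run Table I with the parameters (3) on any instance. With probability at least $1-\delta$, all of the following hold.*

1. *For every $k$, we have $z_k-1\le(1+\epsilon)Z_k$ throughout the run.*
2. *There is one $\varphi$-isolated set $S$ such that $\hat Z_k\ge(1-\epsilon)\,|\Omega_k\setminus S|$ for every $k$.*
3. *The total number of visits is at most*
$$8mHM=O\!\left(\frac{m^3H^2}{\epsilon^4\varphi^2}\,\log\frac{mH}{\delta}\right).$$

*In particular, $(1-\epsilon)W_\varphi\le\hat W\le(1+\epsilon)W$.*

*Proof.* Assume the event of Lemma 4. Rearranging (5) gives

$$\frac{(1-\gamma)F_{k,j}-\gamma}{1+\gamma}\;\le\;z_{k,j}-1\;\le\;\frac{(1+\gamma)F_{k,j}+\gamma}{1-\gamma}. \tag{8}$$

*Part 1.* If $Z_k\ge1$, the right side of (8) is at most $\frac{1+2\gamma}{1-\gamma}Z_k\le(1+4\gamma)Z_k$. If $Z_k=0$, then $z_k$ stays equal to 1.

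*Part 2.* For $h:\Omega\to\mathbb R$ define the convex function

$$\mathcal D(h)=\sum_x\sigma(x)h(x)^2+\sum_{\{x,y\}}\frac{Q(x,y)}{\max\{Z(x),Z(y)\}}\bigl(h(x)-h(y)\bigr)^2 .$$

In every excursion $\mu(x)\ge1/(3Z(x))$. Hence $q(x,y)\ge Q(x,y)/(3\max\{Z(x),Z(y)\})$, and (1) gives $b(x)\ge\sigma(x)/3$. Thus (2) yields

$$\mathcal D(1-f_j)\le3\kappa\sum_k\frac{a_{k,j}}{z_{k,j-1}} .$$

Let $h=1-\frac1M\sum_jf_j$, which is nonnegative. By convexity and (6), $\mathcal D(h)\le6\kappa mH$.

The coefficients of $\mathcal D$ add up to at most $1+\frac12\sum_x1/Z(x)\le3m/2$. Put $S_\beta=\{x:h(x)>\beta\}$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\int_0^\infty\operatorname{cap}(S_\beta)\,d\beta&=\sum_x\sigma(x)h(x)+\sum_{\{x,y\}}\frac{Q(x,y)\,|h(x)-h(y)|}{\max\{Z(x),Z(y)\}}\\&\le\sqrt{\tfrac32m\cdot6\kappa mH}=\gamma\varphi .\end{aligned}$$

So $S=S_\beta$ is $\varphi$-isolated for some $\beta\in(0,\gamma)$. Outside $S$ we have $h\le\gamma$, and therefore

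$$F_{k,M}=\sum_{x\in\Omega_k}\bigl(1-h(x)\bigr)\ge(1-\gamma)\,|\Omega_k\setminus S| .$$

If $|\Omega_k\setminus S|\ge1$, then (8) gives $\hat Z_k\ge\frac{1-3\gamma}{1+\gamma}|\Omega_k\setminus S|\ge(1-4\gamma)|\Omega_k\setminus S|$. Otherwise the claim is trivial.

*Part 3.* By Lemma 2 and (6), the conditional mean lengths of the excursions add up to at most $6mHM$. Apply Lemma 3 to the set $\Omega$ with $u=\gamma\kappa/6$, and form a supermartingale as in Lemma 4. Outside a further event of probability $\delta/2$, the total number of visits is at most

$$(1+\gamma)\,6mHM+\frac{6\ln(2/\delta)}{\gamma\kappa}\le8mHM .$$

The last assertion follows on multiplying parts 1 and 2 by $w_k$ and summing over $k$. ∎

All numbers in Table I have polynomial bit length when the parameters and $\sigma$ do. For a Winnow instance we take $H=d+4$, so the running time is polynomial in $n$, $m_t$, $1/\varphi$, $1/\epsilon$ and $\log(1/\delta)$.

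Part 1 also gives an early stopping rule in the spirit of Tao and Scott (2004). The running estimate only increases. Once it reaches $(1+\epsilon)\theta$, we may stop and assert that $W\ge\theta$. The probability of a false assertion is at most $\delta$, however slowly the chains mix.

**COROLLARY 6.** *Let $\epsilon<1/2$ and $W>0$, and suppose that every $\varphi$-isolated set has weight at most $\epsilon W$. Then $(1-2\epsilon)W\le\hat W\le(1+\epsilon)W$ with probability at least $1-\delta$. The same run also produces a state whose distribution is within total variation distance $2\epsilon+\delta$ of $w/W$.*

*Proof.* The first claim follows from Theorem 5. For the second, a visit to $x$ adds $w(x)z_{c(x)}/(3M)$ to $\hat W$. By Lemma 2, the total contribution of $x$ has expectation at most $w(x)$. Output a state with probability proportional to its contribution, or an arbitrary state if $\hat W=0$.

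For a set $B$, let $p$ be the probability that $\hat W\ge(1-2\epsilon)W$ and the output lies in $B$. Then $(1-2\epsilon)p\le w(B)/W$. So the output lies in $B$ with probability at most $p+\delta\le w(B)/W+2\epsilon+\delta$. ∎

## 4. Comparison with the Ladder Samplers

Consider a Winnow instance with $d,m_t\ge1$. The chains of Chawla et al. use learning rates $1=\alpha_1<\dots<\alpha_r=\alpha$ with $\alpha_{i+1}/\alpha_i\le1+1/m_t$. Their stationary distributions are $\pi_i(P)\propto\alpha_i^{\varpi_t(P)}$. Since the range of $\varpi_t$ has length at most $m_t$, we have $\pi_{i+1}\le e\,\pi_i$.

A *ladder sampler* acts on $r$-tuples of terms by a sequence of operations chosen independently of the states. There are two kinds:

- An *update* changes at most one coordinate of one chain $i$, by a kernel that preserves $\pi_i$.
- A *swap* permutes the terms, by a kernel that preserves $\pi_1\times\dots\times\pi_r$.

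Reversibility is not required, and all six samplers of Tao and Scott have this form. We say that a sampler *mixes in $s$ updates* if a run with at most $s$ updates, from any start, ends within total variation distance $1/4$ of the product distribution.

### 4.1. WHEN SOME SAMPLER MIXES

**THEOREM 7.** *Suppose some ladder sampler mixes in $s\ge1$ updates. Let $\epsilon\le1/2$ and $\varphi=\epsilon/(22ds)$. Then every $\varphi$-isolated set has weight less than $\epsilon W$.*

*Proof.* Let $\pi_r(S)\ge\epsilon$; we show that $\operatorname{cap}(S)>\varphi$. This is clear if $\sigma(S)=\pi_1(S)\ge\epsilon/e$. Otherwise the first $i$ with $\pi_i(S)\ge\epsilon/e$ also has $\pi_i(S)\le1/2$.

Start the sampler from the product distribution. Let $V$ be the number of chains whose state is in $S$, and let $v$ be a median of $V$. Conditioning on all chains other than $i$ shows that $\Pr[V\ne v]\ge\epsilon/e$.

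From a start with $V>v$, the run ends with $V\le v$ with probability at least $1/2-1/4$. The case $V<v$ is symmetric. So $V$ changes during the run with probability at least $\epsilon/(4e)$.

Swaps do not change $V$. In stationarity, an update of chain $j$ moves from $x$ to a neighbor $y$ with probability at most $\min\{\pi_j(x),\pi_j(y)\}$. Since $Q(x,y)=1/d$, inequality (1) shows that one update changes $V$ with probability at most $2d\operatorname{cap}(S)$. Hence $\operatorname{cap}(S)\ge\epsilon/(8e\,ds)>\varphi$. ∎

By Corollary 6, our estimator is accurate in time polynomial in the mixing time of the best ladder sampler. We do not need to know which sampler that is.

The weaker hypotheses of Section 2.2 exclude heavy isolated sets for a similar reason. As the learning rate grows from 1 to $\alpha$, the probability of such a set rises from at most $\varphi$ to at least $\epsilon$. Meanwhile the Metropolis flow out of it never exceeds $\varphi$. It is therefore a bottleneck of probability $\epsilon$ at some intermediate rate, and any transport along the annealing path must cross it.

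### 4.2. WHEN NO SAMPLER MIXES

The converse of Theorem 7 fails, even if we allow arbitrary reweightings of the levels in place of learning rates.

**THEOREM 8.** *For every even $\ell\ge6$ there is a run of Winnow, with $n=5\ell$, $\alpha=2$, $\theta=N$ and $7\ell/2$ mistakes, that leads to an instance with the following properties.*

1. *Every set $S$ satisfies $w(S)/W\le6\ell\operatorname{cap}(S)+2(3/4)^\ell$.*
2. *Every ladder sampler needs at least $(3/2)^{\ell-1}/(2\ell)$ updates to mix.*
3. *One level carries all but a fraction $2(3/4)^\ell$ of $W$. Let $\nu$ be constant on levels and give this level probability $p>0$. Then every chain that flips at most one coordinate per step and is reversible for $\nu$ has spectral gap at most $8(\ell+1)^3/(p^22^\ell)$.*

*Proof.* Choose disjoint sets $A$ and $B$ of $\ell$ and $2\ell$ attributes. The other attributes are always unspecified. For $I\subseteq A\cup B$, let $\xi_I$ be the example with value 2 on $I$ and value 1 on the rest of $A\cup B$. The target is the term with no constraints, so all examples are positive.

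Present $\xi_{\{i\}}$ once for each $i\in A$, then $\xi_A$ a total of $\ell$ times, then $\xi_B$ a total of $3\ell/2$ times. Each weighted sum is at most $2^{3\ell}2^{7\ell/2}<3^{5\ell}$, so every trial causes a promotion.

Now present $\xi_\emptyset$, for which $d=3\ell$. For a term $P$ that it satisfies, let $j(P)$ be the number of unconstrained attributes in $A$. Let $U$ be the set of such terms with no constraint in $B$. Then

$$\varpi(P)=j(P)+\ell\cdot\mathbf 1[j(P)=\ell]+\tfrac{3\ell}2\cdot\mathbf 1[P\in U].$$

At every learning rate, the $A$-part and the $B$-part of a term are independent.

Let $T=\{j=\ell\}\setminus U$ and $D=|T|=4^\ell-1$. The terms outside $T$ carry at most a fraction $(3/4)^\ell+2^{-\ell/2}\le2(3/4)^\ell$ of $W$. For $j<\ell$, level $j$ is disjoint from $U$ and has size $\binom\ell jD$. Level $2\ell$ consists of $T$ and the terms of $U$ with $j=\ell/2$, so its size is $D+\binom{\ell}{\ell/2}\le2D$.

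*Part 1.* Start at a uniform term outside $U$, and remove its constraints in $A$ in uniformly random order. This path starts at $x$ with probability at most $2\sigma(x)$ and ends uniformly in $T$.

Outside $U$, the number of edges between the values $j$ and $j+1$ is $\binom\ell jD(\ell-j)=\binom{\ell}{j+1}D(j+1)$. The path uses at most one of them, and by symmetry all are equally likely. So it uses an edge $\{x,y\}$ with probability at most $2/\max\{Z(x),Z(y)\}$. Lemma 1 with $C=6\ell$ gives $|S\cap T|/|T|\le6\ell\operatorname{cap}(S)$, which proves the claim.

*Part 2.* For every $\alpha_i\in[1,2]$,

$$\pi_i(j=\ell-1\mid j<\ell)=\frac{\ell\,\alpha_i^{\ell-1}}{(1+\alpha_i)^\ell-\alpha_i^\ell}\le\ell\,(2/3)^{\ell-1}. \tag{9}$$

Let $E$ be the event that no chain has $j=\ell$. Its stationary probability is at most $(3/4)^\ell<1/4$. Start from the product distribution conditioned on $E$. Every operation preserves the product distribution. So the law of the process, restricted to runs that have not yet left $E$, remains dominated by the initial law.

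Swaps cannot leave $E$, and by (9) each update causes a first exit with probability at most $\ell(2/3)^{\ell-1}$. A run that mixes must leave $E$ with probability at least $1/2$, and the bound follows.

*Part 3.* The heavy level is level $2\ell$. We have $\nu(U)\ge p\,2^\ell/(2D(\ell+1))$ and $\nu(\Omega\setminus U)\ge p/2$. A term of $U$ has $2\ell$ neighbors outside $U$, each with the same value of $j$ and with probability at most $1/(\binom\ell jD)$. So the stationary flow out of $U$ is at most $2\ell(\ell+1)/D$. The spectral gap is at most this flow divided by $\nu(U)\nu(\Omega\setminus U)$. ∎

On this instance, Corollary 6 applies with $\varphi=\epsilon/(12\ell)$ whenever $4(3/4)^\ell\le\epsilon<1/2$. So Table I estimates the sum in polynomial time.

The annealing hypotheses of Section 2.2 fail here. The probability of $\{j=\ell\}$ rises from $2^{-\ell}$ to nearly 1, while by (9) the flow across its boundary is exponentially small at every rate in $[1,2]$.

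## 5. Can a Local Estimator Do Better?

A *local estimator* obtains states through two kinds of calls: a draw from $\sigma$, or a draw from $Q(x,\cdot)$ for a state $x$ that it already holds. It is told $c$, $\sigma$ and $w$ at each state it receives, and it can recognize a repeated state. The calls reveal nothing else.

For $\rho\ge1$, the estimator is *$\rho$-sound* if $\Pr[\hat W>\rho W]\le1/4$ on every instance. It may be designed for one particular instance, as long as it is sound on all. By (4), Table I is 4-sound for any fixed parameters.

A *$\varphi$-perturbation* of an instance replaces $Q$ by a symmetric stochastic matrix $Q'$ with

$$\sum_{\{x,y\}}\frac{|Q(x,y)-Q'(x,y)|}{\max\{Z(x),Z(y)\}}\le\varphi .$$

This changes each capacity by at most $\varphi$. So on every $\varphi$-perturbation, Table I returns at least $(1-\epsilon)W_{2\varphi}$ with probability at least $1-\delta$, where $W_{2\varphi}$ refers to the original instance.

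**THEOREM 9.** *Every instance has a $\varphi$-perturbation on which each $\rho$-sound local estimator that makes at most $s$ calls returns at most $\rho W_\varphi$ with probability at least $3/4-s\varphi$.*

*Proof.* Let $S$ attain the minimum that defines $W_\varphi$. Delete all transitions between $S$ and its complement, and add their probabilities to the diagonal. This is a $\varphi$-perturbation.

Form a second instance from it by moving each set $\Omega_k\cap S$ to a new level of weight zero. Its total weight is $W_\varphi$, so on it the estimator returns at most $\rho W_\varphi$ with probability at least $3/4$. The runs on the two instances agree unless a draw from $\sigma$ lands in $S$. This has probability at most $s\varphi$. ∎

Take $\varphi=1/(4s)$. Then no sound estimator with $s$ calls can guarantee more than $\rho W_\varphi$ on all $\varphi$-perturbations. Table I guarantees $(1-\epsilon)W_\varphi$ on all $(\varphi/2)$-perturbations, with a number of calls polynomial in $s$, $m$, $H$ and $1/\epsilon$.

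The next bound needs no perturbation.

**THEOREM 10.** *Let $L\ge8$ be even and $\varphi=1/(4L)$. There is an instance with three levels, $(L+1)L^5$ states and $W_\varphi\ge W/2>0$ for which the following holds. For every $\rho$, each $\rho$-sound local estimator that makes at most $s=L^2/(32\ln L)$ calls returns 0 with probability more than $1/2$.*

*Proof.* Take layers $0,\dots,L$, each with $D=L^5$ states. From layer $i$, the matrix $Q$ picks a uniform sign and moves to a uniform state of layer $i\pm1$. If that layer does not exist, it moves to a uniform state of layer $i$. The levels are layer 0, layer $L$, and the union of the middle layers. Let $\sigma$ be uniform on layer 0. Let $w$ be 1 on layer $L$ and 0 elsewhere.

Consider the path that visits an independent uniform state of each layer in order. It uses each edge between consecutive layers with probability $D^{-2}$. Lemma 1 applies with $C=2L$, so $W_\varphi\ge W/2$.

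If all weights were zero, a sound estimator would return 0 with probability at least $3/4$. It therefore suffices to show that the estimator sees layer $L$ with probability less than $1/4$.

A repeated state occurs with probability at most $s^2/D\le1/L$. Apart from this event, each call adds a new node to a forest and reveals only its level. Call a node a *seed* if it lies in layer $L/2$ and none of its ancestors does. Every node in layer $L$ descends from a seed.

Modify the experiment so that descendants of seeds are always reported to be in the middle level. Their signs are still drawn, but have no effect on the answers. The two experiments agree until some descendant is displaced by $L/2$ from its seed.

In the modified experiment, the forest and its seeds are independent of the signs below the seeds. Each displacement is then a sum of at most $s$ independent signs. By Hoeffding's inequality, some displacement reaches $\pm L/2$ with probability at most $2s\,e^{-L^2/(8s)}\le2/L^2$. Finally, $1/L+2/L^2<1/4$. ∎

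On this instance $m=3$ and we can take $H=O(\log(1/\varphi))$. So the factor $\varphi^{-2}$ in Theorem 5 is optimal for sound local estimators, up to logarithmic factors.

## 6. Learning DNF with the Estimates

Run Winnow with $\alpha=2$ and $\theta=N=3^n$. At trial $t$, apply Table I with $\epsilon=1/2$, a fixed $\varphi$, and failure probability $\delta/(2t^2)$. Predict 1 exactly when $\hat W_t\ge\theta$, and update the weights when this prediction is wrong. Write $W_{t,\varphi}$ for the value of $W_\varphi$ at trial $t$. The next proof adapts Littlestone's argument.

**THEOREM 11.** *Suppose the examples are labeled by a $K$-term DNF formula. With probability at least $1-\delta$, the following holds for every $\rho\ge1$ and every initial segment of the run. If $W_{t,\varphi}\ge W_t/\rho$ at each false negative in the segment, then the segment contains at most*

$$3+(6\rho+1)\,K\log_2(4\rho N)$$

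*mistakes.*

*Proof.* With probability at least $1-\delta$, the conclusion of Theorem 5 holds at every trial. Suppose the segment has $u$ promotions and $v$ demotions.

At a false negative, $W_t\le\rho W_{t,\varphi}\le2\rho\hat W_t<2\rho\theta$. So the promotion adds less than $2\rho\theta$ to the total weight, and every promoted term ends with weight below $4\rho\theta$. Each promotion doubles the weight of some target term, and target terms are never demoted. Hence $u\le K\log_2(4\rho\theta)$.

At a false positive, $W_t\ge2\hat W_t/3\ge2\theta/3$. So the demotion removes at least $\theta/3$ from the total weight. The total starts at $\theta$ and stays positive. Thus $v\theta/3\le\theta+2\rho\theta u$, which gives $v\le3+6\rho u$. ∎

For constant $\rho$ this is the $O(Kn)$ bound of exact Winnow. No margin between $W_t$ and $\theta$ is needed, and nothing is assumed at trials other than false negatives.

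## 7. Conclusions and Future Work

We gave an estimator for weighted sums that, with high probability, does not overestimate and finds all the weight outside one isolated set, both to within a factor $1\pm\epsilon$. Its cost is polynomial when the number of levels, $\log|\Omega|$, $1/\varphi$ and $1/\epsilon$ are. Rapid mixing of any ladder sampler is enough to make it accurate, but is not necessary.

The exponents of $m$, $H$ and $1/\epsilon$ are probably not optimal. When every chain on the ladder mixes quickly, the known bounds for annealing are smaller polynomials, and we have not tested our estimator empirically.

Splitting the levels, for example by the length of a term, can only increase capacities. It would be useful to know which natural distributions of examples keep Winnow's weight out of isolated sets after such a splitting. The same question arises for other multiplicative update algorithms with exponentially many inputs.
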